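\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\Vh}{\widehat{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\alo}{\underline{a}}
\newcommand{\ahi}{\overline{a}}

\title{When Is Ruin Certain Under Drawdown and Ratcheting Constraints on Dividend Rates?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
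\maketitle

\begin{abstract}
A company invests in a risky asset and maximizes the expected discounted utility of its dividends until ruin. Its dividend rate must stay above a fraction $\alpha\in(0,1]$ of its running maximum. \citet{ABY} solved this problem for power utility and noted that ruin has positive probability. We ask for which preferences the optimally managed company is \emph{certain} to be ruined. Let $u$ be a non-negative, increasing, strictly concave $C^1$ utility whose elasticity $\El(c)=cu'(c)/u(c)$ is asymptotically below Merton's finiteness bound. We prove that, in their model, optimal policies exist, and that each of them leads to ruin almost surely if and only if
\[
\int^\infty\left(\frac{\El(c)}{\ln(1/\El(c))}\right)^{1-\kappa\delta}\frac{\dd c}{c}=\infty .
\]
Here $\delta$ is the discount rate and $2/\kappa$ is the squared Sharpe ratio. Thus, ruin is certain for every unbounded utility in this class, whatever the initial surplus and however small $\alpha$ is. For $u(c)=\ln(1+c)$ and $\kappa\delta<1$, we find the exact logarithmic asymptotics of the tail of the company's lifetime; they do not depend on $\alpha$. We also give the corresponding test when the company retains interest and, for power utility, determine how fast $\alpha$ must decay with the peak rate for survival to be possible.
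\end{abstract}

\section{Introduction}

A company that cannot cut its dividend takes on a commitment whenever it raises it. Good years enlarge the surplus, but they also enlarge the payments that must be kept up in bad years. Thus, it is not clear whether a successful company ever becomes safe. Either its surplus eventually outgrows its commitments, or it raises the dividend until one of the commitments proves fatal.

\citet{ABY} introduce a model in which this question can be posed. The company chooses its exposure to a risky asset, its dividend rate may not fall below a fraction $\alpha$ of its historical peak, and it is allowed to go bankrupt. They solve the problem for power utility and point out that bankruptcy has positive probability. Their solution is scale invariant, so the same risk recurs at every size of the company, and one can deduce from their formulas that the probability equals one. Ruin is not forced by the model, since simple admissible policies survive forever with positive probability. Nor does a dividend barrier keep the surplus bounded. Our goal is to find out whether certain ruin is a peculiarity of power utility.

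The answer is an integral test on the elasticity of the utility function, valid under the growth condition \eqref{eq:AE} below. In the model of \citet{ABY}, the test shows that every unbounded utility leads to certain ruin, as do bounded utilities that approach their supremum slowly enough. Neither $\alpha$, nor the initial surplus, nor a finite penalty for bankruptcy changes the verdict. The test follows from two-sided estimates for the distribution of the largest dividend rate that the company reaches. In the same model, we obtain the exact leading constant when the elasticity tends to zero, ruin is certain, and the discount rate is less than half the squared Sharpe ratio.

Bankruptcy under optimal consumption and investment is well understood when the lower bound on consumption is a constant; see \citet{KLSS}, \citet{PS}, and \citet{Sethi}. There, bankruptcy, if it can occur at all, occurs when a geometric Brownian motion reaches a fixed level. Whether it is certain then depends only on the sign of a drift, and not on the utility function. This corresponds to the easy part (a) of Theorem \ref{thm:main}. Under a drawdown constraint the level moves with the company's own decisions, and the utility function determines whether the process escapes from it.

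The ratcheting and drawdown constraints on consumption go back to \citet{Dybvig} and \citet{Arun}. General utilities are treated by \citet{Riedel}, \citet{JP21}, \citet{Tanana}, and \citet{GGZL}. All of these works require the constraint to be financed over the whole horizon, so ruin cannot occur. \citet{JP20} combine ratcheting with an optimal retirement time. \citet{CLYY} allow bankruptcy, with power utility and a finite horizon. \citet{BY} minimize the probability of lifetime ruin when the ratcheting rule is given in advance. Risk-neutral problems with a capped dividend rate and no investment are studied by \citet{AAM} and \citet{GFX}. To our knowledge, no criterion for certain ruin under an optimally chosen ratchet or drawdown floor is available in terms of the utility function.

Without homogeneity, the problem does not reduce to one dimension. Moreover, the option to go bankrupt couples the different levels of the dividend rate, so the dual problem does not split into independent stopping problems, as it does in the models without ruin. We therefore do not solve a free-boundary problem. Instead, we locate the thresholds of an arbitrary optimal policy by perturbing it.

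Section \ref{sec:setup} describes the model. In Section \ref{sec:dual}, we bound the thresholds of the dual problem. In Section \ref{sec:primal}, we return to the company's problem and state the main theorem. Section \ref{sec:prop} derives its consequences, and Appendix \ref{app} contains its proof.

\section{The model and standing assumptions}\label{sec:setup}

Let $W$ be a standard Brownian motion with augmented natural filtration $(\Fc_t)$. Fix $\mu,\sigma,\delta>0$ and $r\ge0$. If the company holds the amount $\pi_t$ in the risky asset and pays dividends at rate $c_t$, its surplus follows
\begin{equation}\label{eq:X}
\dd X_t=(rX_t+\mu\pi_t-c_t)\,\dd t+\sigma\pi_t\,\dd W_t,\qquad X_0=x>0 .
\end{equation}
Given an initial peak $z>0$, the time of ruin, the historical peak, and the lifetime peak are
\[
\tau=\inf\{t\ge0:X_t\le0\},\qquad z_t=\max\Big\{z,\sup_{s\le t}c_s\Big\},\qquad \bar z=\sup_{t<\tau}z_t .
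\]

The drawdown constraint is described by a \emph{floor} $\phi(w)=\alpha(w)w$. We assume that $\phi$ is $C^1$, strictly increasing, and unbounded on $(0,\infty)$, and that $\alpha$ is non-increasing with values in $(0,1]$. The main case is that of constant $\alpha$, with $\alpha=1$ corresponding to ratcheting. A policy $(\pi,c)$ is \emph{admissible} if
\begin{enumerate}
\item[(i)] $\pi$ is progressively measurable and locally square integrable in time, almost surely;
\item[(ii)] $c$ is adapted and right-continuous with left limits; and
\item[(iii)] $c_t\ge\phi(z_t)$ for $t<\tau$, and $\pi_t=c_t=0$ for $t\ge\tau$.
\end{enumerate}
The company's problem is
\begin{equation}\label{eq:V}
V(x,z)=\sup_{(\pi,c)}\ \E\int_0^\tau \ee^{-\delta t}u(c_t)\,\dd t .
\end{equation}

Define
\[
\theta=\frac\mu\sigma,\qquad \kappa=\frac2{\theta^2},\qquad \gamma=1-\kappa(\delta-r),
\]
and let $-k<0<n$ be the roots of $\xi^2-\gamma\xi-\kappa\delta=0$. If $r=0$, then $n=1$, $k=\kappa\delta$, and $\gamma=1-\kappa\delta$. If $r>0$, then $n>1$.

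The utility $u:[0,\infty)\to[0,\infty)$ is continuous, strictly increasing, strictly concave, and $C^1$ on $(0,\infty)$. We assume that its elasticity $\El(c)=cu'(c)/u(c)\in(0,1)$ satisfies
\begin{equation}\label{eq:AE}
\limsup_{c\to\infty}\El(c)<\frac{k}{1+k}.
\end{equation}
This is a bound on the asymptotic elasticity of \citet{KS}. It implies that $u'(\infty)=0$, that $\sup_{c\ge\phi(z)}\El(c)<1$, and that there are $p\in(0,1)$ and $C_0\ge1$ such that
\begin{equation}\label{eq:growth}
q:=\frac{1-p}{p}<k,\qquad u(\lambda c)\le C_0\lambda^{1-p}u(c)\quad\text{for }\lambda\ge1,\ c\ge\phi(z).
\end{equation}
These assumptions hold throughout. We write $I$ for the inverse of $u'$, and $C$ for positive constants that may change from line to line.

\begin{remark}
In \citet{ABY}, $c_t$ is the dividend rate in excess of interest, so their dynamics are \eqref{eq:X} with $r=0$. For $u(c)=c^{1-p}/(1-p)$, \eqref{eq:AE} is exactly their condition $p>1/(1+\kappa\delta)$, which is Merton's finiteness condition. They also require $\pi$ to be non-negative and square integrable over $[0,\infty)$. We drop these two requirements, which their comparison lemma does not use. The case $r>0$ is the market of \citet{Dybvig} and \citet{Arun}, with bankruptcy permitted. \qed
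\end{remark}

\begin{remark}
Survival is always feasible. If $r=0$, the constant policy $c=\phi(z)$, $\pi=2c/\mu$ is ruined with probability $\exp(-x/(\kappa c))<1$, and interest only lowers this probability. Thus, when ruin is certain, it is so by the company's choice. \qed
\end{remark}

For $w\ge z$, define
\[
\beta(w)=\frac{u(\phi(w))}{\phi(w)},\qquad \eps(w)=\frac{u'(w)}{\beta(w)},\qquad
\Lambda(w)=\one_{\{r=0\}}\,\alpha(w)\ln\frac1{\El(w)} .
\]
The average utility $\beta$ of the compulsory dividend decreases to $\beta(\infty):=0$. Because $\alpha(w)u(w)\le u(\phi(w))\le u(w)$, we have
\begin{equation}\label{eq:eps}
\alpha(w)\El(w)\le\eps(w)\le\El(w).
\end{equation}

\section{Ruin under an optimal dividend policy}\label{sec:main}

The idea is as follows. The shadow price of surplus is a geometric Brownian motion $Y$. The company raises its peak past $w$ when $Y$ falls to about $u'(w)/(1+\Lambda(w))$, and it goes bankrupt if $Y$ then climbs to about $\beta(w)$. For $\gamma>0$, the probability that $Y$ ever rises by a factor $R$ is $R^{-\gamma}$. This suggests that the cumulative hazard of ruin, up to the time at which the peak passes $\zeta$, is of the order of
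\begin{equation}\label{eq:H}
H(\zeta)=\int_z^\zeta\left(\frac{\eps(w)}{1+\Lambda(w)}\right)^{\gamma}\frac{\dd\phi(w)}{\phi(w)} .
\end{equation}
We now make this precise.

\subsection{Passing to the dual problem and locating its thresholds}\label{sec:dual}

For $y>0$, let
\[
S_t=\exp\Big(-\frac\gamma\kappa\,t-\theta W_t\Big),\qquad Y_t=yS_t,\qquad m_t=\min_{s\le t}Y_s .
\]
Then $\ee^{-\delta t}S_t$ is the state-price density, and $\E\int_0^\infty\ee^{-\delta t}S_t^{-q}\,\dd t<\infty$ because $q<k$. Define
\[
f(y,w)=\max_{\phi(w)\le c\le w}\big(u(c)-yc\big)\quad(z\le w<\infty),\qquad f(y,\infty)=0 .
\]
The maximizer $\hat c(y,w)$ is unique and continuous, and
\begin{equation}\label{eq:fw}
f_w(y,w)=\big(u'(w)-y\big)^+-\phi'(w)\big(y-u'(\phi(w))\big)^+ .
\end{equation}
Put $s=y/\beta(w)$ and $\lambda=c/\phi(w)$. From \eqref{eq:growth} and Young's inequality $C_0\lambda^{1-p}\le(1-p)s\lambda+pC_0^{1/p}s^{-q}$, we obtain
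\begin{align}
u(c)-yc&\le p\,u(\phi(w))\big(C_0^{1/p}s^{-q}-s\big), && c\ge\phi(w),\label{eq:Y1}\\
u(c)-yc&\le u(\phi(w))\big(1+C_0^{1/p}s^{-q}\big), && c\ge0.\label{eq:Y2}
\end{align}

A \emph{peak process} is an adapted, right-continuous, non-decreasing process $Z$ with values in $[z,\infty]$; we set $Z_{0-}=z$. The value $\infty$ represents ruin, and in this subsection $\tau=\inf\{t:Z_t=\infty\}$. The dual problem is
\begin{equation}\label{eq:dual}
\Vh(y)=\sup_Z J(y,Z),\qquad J(y,Z)=\E\int_0^\infty\ee^{-\delta t}f(Y_t,Z_t)\,\dd t .
\end{equation}
By \eqref{eq:Y2}, the integrand has an integrable upper bound that does not depend on $Z$. Thus, $\Vh$ is finite; it is also non-negative and convex. Existence follows from a lattice argument of the kind used for submodular control problems, for example, by \citet{DF}.

\begin{lemma}\label{lem:exist}
For every $y>0$, the supremum in \eqref{eq:dual} is attained.
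\end{lemma}

\begin{proof}
Let $\Delta(Z)=\Vh(y)-J(y,Z)\ge0$. The identity $J(y,Z\vee Z')+J(y,Z\wedge Z')=J(y,Z)+J(y,Z')$ gives $\Delta(Z\vee Z')\le\Delta(Z)+\Delta(Z')$. The function $f(y,\cdot)$ is upper semicontinuous on $[z,\infty]$ because $f(y,w)<0$ when $\beta(w)<y$. By Fatou's lemma, $\Delta$ is lower semicontinuous under pointwise convergence. If $\Delta(Z^i)\le2^{-i}$, it follows that $\Delta(\sup_{i\ge j}Z^i)\le2^{1-j}$, and then that $\Delta(\limsup_iZ^i)=0$. Passing to the right-continuous version changes each path at only countably many times.
\end{proof}

The next lemma evaluates all of our perturbations. Bounds that are uniform over stopping times, as in parts (a) and (b), are in the spirit of the index processes of \citet{BEK}. For a continuous function $g$ on $(0,\infty)$, define
\begin{equation}\label{eq:h}
h_g(s)=\frac{\kappa}{n+k}\int_1^s\Big[\Big(\frac sv\Big)^{n}-\Big(\frac sv\Big)^{-k}\Big]g(v)\,\frac{\dd v}{v}.
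\end{equation}

\begin{lemma}\label{lem:occ}
Let $\rho$ be a stopping time.
\begin{enumerate}
\item[(a)] For any $q\in(0,k)$, \ $\E\int_0^\rho\ee^{-\delta t}S_t^{-q}\,\dd t\le\frac{k+1}{k-q}\,\E\int_0^\rho\ee^{-\delta t}S_t\,\dd t$.
\item[(b)] For every $\eta>0$, there are $M\ge2$ and $C$ with the following property. Let $R\ge2$, let $T$ be the first time that $S$ hits $R$, suppose $\rho\le T$, and put $D=\E\int_0^\rho\ee^{-\delta t}(1-S_t/M)^+\dd t$. Then
\[
\E\int_0^\rho\ee^{-\delta t}S_t\,\dd t\le\big(C+(1+\eta)\one_{\{r=0\}}\ln R\big)D,\qquad
R\,\E\big[\ee^{-\delta\rho};\,\rho=T<\infty\big]\le CD .
\]
\item[(c)] Suppose $h_g(s)>0$. For every $s'$ on the opposite side of $1$ from $s$ and sufficiently close to $1$, the exit time $\rho$ of $S$ from the interval with endpoints $s$ and $s'$ satisfies $\E\int_0^\rho\ee^{-\delta t}g(S_t)\,\dd t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
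The function $h_g$ solves $\kappa^{-1}s^2h''+(\delta-r)sh'-\delta h=g$ with $h(1)=h'(1)=0$. Also, $h_g(s)\ge0$ if $g\ge0$ between $1$ and $s$. If $S$ stays in a compact subset of $(0,\infty)$ until $\rho$, It\^o's formula yields
\begin{equation}\label{eq:ito}
\E\int_0^\rho\ee^{-\delta t}g(S_t)\,\dd t=\E\big[\ee^{-\delta\rho}h_g(S_\rho)\big].
\end{equation}
By localization, monotone convergence, and Fatou's lemma, (a) and (b) reduce to pointwise inequalities for the functions $h_g$.

For (a), let $g(v)=\frac{k+1}{k-q}v-v^{-q}$. This function is increasing, it is positive on $[1,\infty)$, and $\int_0^1v^{k-1}g(v)\,\dd v=0$. Thus, $h_g\ge0$ on $[1,\infty)$. For $s<1$,
\begin{equation}\label{eq:hsmall}
h_g(s)=\frac{\kappa s^{-k}}{n+k}\int_0^1\big[1-(s/v)^{n+k}\big]^+\,v^{k-1}g(v)\,\dd v .
\end{equation}
The bracket is non-decreasing in $v$, and $g$ changes sign once, from negative to positive. Hence, $h_g(s)\ge0$.

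For (b), let $g_0(v)=(1-v/M)^+$ and $g_1(v)=v$. The ratio $h_{g_1}/h_{g_0}$ is at most $2$ on $(0,1)$, and it extends continuously to $[1,\infty)$. Moreover,
\[
\lim_{s\to\infty}\frac{h_{g_0}(s)}{s^n}=\frac{\kappa}{n+k}\int_1^M\frac{g_0(v)}{v^{n+1}}\,\dd v>0,\qquad
\frac{h_{g_1}(s)}{s^n}\le\frac{\kappa}{n+k}\int_1^s\frac{\dd v}{v^{n}}\quad(s\ge1).
\]
If $n>1$, the ratio is bounded. If $n=1$, choose $M$ so that $\int_1^Mv^{-2}g_0(v)\,\dd v>1/(1+\eta)$; then the ratio is at most $C+(1+\eta)\ln R$ on $(0,R]$. In both cases, $h_{g_0}(R)\ge R/C$ for $R\ge2$, which gives the second inequality.

For (c), $\E[\ee^{-\delta\rho};S_\rho=s]=\psi(1/s')/\psi(s/s')$ with $\psi(v)=v^n-v^{-k}$. This is of exact order $|s'-1|$, while $h_g(s')=O(|s'-1|^2)$. Now apply \eqref{eq:ito}.
\end{proof}

The same proof applies conditionally on $\Fc_\nu$ to the process $Y_{\nu+t}/Y_\nu$, for any stopping time $\nu$, on $\{\nu<\infty\}$. We will use the lemma in this form. First, we determine the prices at which ruin occurs.

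\begin{proposition}\label{prop:ruin}
Let $Z$ be optimal in \eqref{eq:dual}, and put $b=\frac{k+1}{k}$ and $K=C_0\big(\frac{k+1}{k-q}\big)^p>1$. The following hold almost surely.
\begin{enumerate}
\item[(a)] If $\tau<\infty$, then $Y_\tau\ge b\,\beta(Z_{\tau-})$.
\item[(b)] $Y_t\le K\beta(Z_t)$ for all $t<\tau$.
\item[(c)] Suppose $\El(c)\to0$ as $c\to\infty$. For every $K'>b$, there is a constant $w_1$ such that $Y_t\le K'\beta(Z_t)$ whenever $t<\tau$ and $Z_t\ge w_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), fix $s_0\in(0,b)$, and let $g(v)=1-s_0v$. By \eqref{eq:hsmall}, as $s\to0$, $s^kh_g(s)$ tends to a positive multiple of $\frac1k-\frac{s_0}{k+1}>0$. On the event $\{\tau<\infty,\ Y_\tau\le s_0\beta(Z_{\tau-})\}$, the level $w=Z_{\tau-}$ is finite, and $f(Y_t,w)\ge u(\phi(w))\,g(Y_t/Y_\tau)$. On this event, postpone ruin and keep the peak at $w$ until the exit time given by Lemma \ref{lem:occ}(c). This strictly increases $J$ unless the event is null. Now let $s_0\uparrow b$.

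For (b), fix $t$. On $\{t<\tau\}$, put $s=Y_t/\beta(Z_t)$, and suppose $s>K$. By \eqref{eq:Y1} and Lemma \ref{lem:occ}(a), the conditional expected payoff after $t$ is at most
\[
p\,u(\phi(Z_t))\Big(\frac{k+1}{k-q}\,C_0^{1/p}s^{-q}-s\Big)\,\E\Big[\int_t^\tau\ee^{-\delta t'}\frac{Y_{t'}}{Y_t}\,\dd t'\,\Big|\,\Fc_t\Big].
\]
This is negative because $1+q=1/p$. Ruin at time $t$ would be strictly better, so $\{t<\tau,\ s>K\}$ is null. Right-continuity extends the bound from rational $t$ to all $t$.

For (c), take $p'<1$ close to $1$. On $[\phi(w_1),\infty)$, with $w_1$ large, \eqref{eq:growth} holds with $p'$ in place of $p$ and with $C_0=1$. Repeat the last argument on $\{Z_t\ge w_1\}$. The resulting constant tends to $b$ as $p'\to1$.
\end{proof}

Next, we determine the prices at which the peak is raised. Let $\nu_w=\inf\{t:Z_t>w\}$.

\begin{proposition}\label{prop:raise}
Let $Z$ be optimal in \eqref{eq:dual}, and let $\eta\in(0,\frac12)$. There is a constant $C_\eta\ge1$ such that, for each $w\ge z$, the following hold almost surely.
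\begin{enumerate}
\item[(a)] If $\nu_w<\tau$, then $Y_{\nu_w}\le u'(w)$.
\item[(b)] $Z_t\ge w$ whenever $m_t\le\alo(w):=u'(w)/\big(C_\eta+(1+2\eta)\Lambda(w)\big)$.
\item[(c)] Suppose that $r=0$ and that $\alpha$ is constant. If $\nu_w<\tau$, then
\[
Y_{\nu_w}\big((1-2\eta)\Lambda(w)-2\big)\le u'(w)\qquad\text{or}\qquad Y_{\nu_w}\le C_0\,\beta(w)\,\El^*(w),
\]
where $\El^*(w)=\sup_{c\ge\alpha w}\El(c)^{1+\eta'}(w/c)^{p/2}$ and $\eta'=\eta p/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Part (a).} On $A=\{\nu_w<\tau,\ Y_{\nu_w}>u'(w)\}$, let $\rho$ be the first time after $\nu_w$ that $Y$ hits $u'(w)$, and replace $Z$ by $w$ on $[\nu_w,\rho\wedge\tau)$. By \eqref{eq:fw}, the running payoff does not decrease. With positive conditional probability, $Y$ exceeds $K\beta(w)$ between $\nu_w$ and $\rho$. In that case, Proposition \ref{prop:ruin} gives $\tau<\rho$ and $Y_\tau>u'(\phi(Z_{\tau-}))$; the right side is $0$ if $Z_{\tau-}=\infty$. For all $t$ slightly less than $\tau$, we then have $Y_t>u'(\phi(Z_t))$ and $Z_t>w$, so that $f(Y_t,w)>f(Y_t,Z_t)$. Thus, $A$ is null.

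\medskip
\textbf{Part (b).} Write $\alpha=\alpha(w)$, and let $\nu=\inf\{t:Y_t\le\alo(w)\}$. On $A=\{\nu<\infty,\ Z_\nu<w\}$, let $T$ be the first time after $\nu$ that $Y$ hits $3K\beta(w)$, and put
\[
\ell=\frac{u'(w)}{Y_\nu}\ge C_\eta+(1+2\eta)\Lambda(w),\qquad R=\frac{3K\beta(w)}{Y_\nu}=\frac{3K\ell}{\eps(w)}\ge2 .
\]
On $A$, replace $Z$ by $Z\vee w$ on $[\nu,T)$ and by $\infty$ on $[T,\infty)$. We compare the gain before $T$ with the loss after $T$.

Take $M$ from Lemma \ref{lem:occ}(b), and let $C_\eta\ge M$. Because $\phi(w)-\phi(w')\le\alpha(w-w')$ for $w'\le w$, \eqref{eq:fw} shows that the gain in running payoff on $[\nu,T)$ is at least
\[
(w-Z_t)^+\big[(u'(w)-Y_t)^+-\alpha Y_t\big]\ \ge\ (w-Z_t)^+\,Y_\nu\Big[\ell\Big(1-\frac{Y_t}{MY_\nu}\Big)^+-\alpha\frac{Y_t}{Y_\nu}\Big].
\]
A loss after $T$ occurs only on $\{T<\tau\}$. By \eqref{eq:Y2}, its conditional expectation given $\Fc_T$ is at most $C\ee^{-\delta T}u(\phi(w))$, with $C$ independent of $w$. On $\{T<\tau\}$, we have $Z_T<w/2$; otherwise $\beta(Z_T)\le2\beta(w)$, which contradicts Proposition \ref{prop:ruin}(b). Hence, on that event,
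\[
u(\phi(w))=\alpha w\beta(w)\le\alpha RY_\nu(w-Z_T).
\]

Now write $(w-Z_t)^+=\int_0^w\one_{\{Z_t<v\}}\dd v$, and apply Lemma \ref{lem:occ}(b) to each stopping time $\rho_v=T\wedge\inf\{t\ge\nu:Z_t\ge v\}$. Let $D_v$ be the corresponding conditional value of $D$. Given $\Fc_\nu$, the expected net gain is at least
\[
\ee^{-\delta\nu}\,Y_\nu\Big[\ell-C-(1+\eta)\one_{\{r=0\}}\,\alpha\ln R\Big]\int_0^wD_v\,\dd v .
\]
The integral is positive because $\rho_v>\nu$ for $v>Z_\nu$. By \eqref{eq:eps}, $\one_{\{r=0\}}\alpha\ln R\le\ln(3K\ell)+1+\Lambda(w)$. Thus, the bracket is at least
\[
\frac{\eta}{1+2\eta}\,\ell-C-(1+\eta)\big(\ln(3K\ell)+1\big),
\]
which is positive for all $\ell\ge C_\eta$ if $C_\eta$ is large. With this choice, $A$ is null.

\medskip
\textbf{Part (c).} On $\{\nu_w<\tau\}$, write $\nu=\nu_w$ and $v=Y_\nu$. By (a), $w':=I(v)\ge w$ and $B:=u'(\alpha w)/v\ge1$. Take rational numbers $0<\xi<1<R$, and let $\rho$ be the first time after $\nu$ that $Y/v$ leaves $(\xi,R)$. Applying (a) to rational levels, we see that $Z_t\le I(\xi v)$ for $t<\rho\wedge\tau$. By Proposition \ref{prop:ruin}(a), it follows that $\rho\le\tau$ on the event $A=\{\nu<\tau,\ Rv\le\beta(I(\xi v))\}$.

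On an arbitrary $\Fc_\nu$-measurable subset of $A$, replace $Z$ by $\max\{w,Z-d\}$ on $[\nu,\rho)$, where $d>0$. By \eqref{eq:fw}, the loss in running payoff is at most $\min\{d,Z_t-w\}\,g(Y_t/v)$, where
\[
g(s)=u'(w)-\alpha v\,(s-B)^+ .
\]
The expected total loss is non-negative. Divide it by $d$ and let $d\downarrow0$. Because $Z_t>w$ for $t>\nu$, dominated convergence gives
\[
\E\Big[\int_\nu^\rho\ee^{-\delta t}g(Y_t/v)\,\dd t\,\Big|\,\Fc_\nu\Big]\ge0\quad\text{on }A .
\]
If $R<\beta(w')/v$, this inequality holds for all rational $\xi$ near $1$. Lemma \ref{lem:occ}(c), applied to $-g$, then yields $h_g(R)\ge0$. By continuity, the same is true for $R=\beta(w')/v=1/\eps(w')>1$. Since $n=1$, this means that
\[
\int_1^R\big[1-(s/R)^{1+k}\big]g(s)\,\frac{\dd s}{s^2}\ge0 .
\]
If $B<R$, it follows that
\begin{equation}\label{eq:foc}
u'(w)\ \ge\ \alpha v\int_B^R\Big[1-\Big(\frac sR\Big)^{1+k}-\frac Bs\Big]\frac{\dd s}{s}\ \ge\ \alpha v\Big(\ln\frac RB-2\Big).
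\end{equation}
The inequality between the outer terms is trivial if $B\ge R$.

Put $E=\El(\alpha w)$. Then
\[
\frac RB=\frac{1}{E}\,\frac{\beta(w')}{\beta(w)},\qquad \frac{w}{w'}\le\frac{\beta(w')}{\beta(w)}\le C_0\Big(\frac w{w'}\Big)^p .
\]
There are three cases. If $\El(w)\ge E^{1+\eta}$ and $w/w'\ge E^\eta$, then $\ln(R/B)\ge(1-\eta)\ln(1/E)\ge(1-2\eta)\ln(1/\El(w))$, and \eqref{eq:foc} gives the first alternative. If $\El(w)<E^{1+\eta}$, then $v/\beta(w)\le\eps(w)\le E^{1+\eta'}\le\El^*(w)$. Finally, if $w/w'<E^\eta$, then
\[
\frac{v}{\beta(w)}=\eps(w')\frac{\beta(w')}{\beta(w)}\le C_0\,\El(w')E^{\eta'}\Big(\frac w{w'}\Big)^{p/2}
\le C_0\max\{\El(w'),E\}^{1+\eta'}\Big(\frac w{w'}\Big)^{p/2}\le C_0\El^*(w). \qedhere
\]
\end{proof}

\subsection{Returning to the company's problem to obtain the integral test}\label{sec:primal}

We use martingale duality with a discretionary stopping time, as in \citet{KW}. The main point is that $\Vh$ is differentiable.

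\begin{proposition}\label{prop:dual}
For every $x>0$, problem \eqref{eq:V} has an optimal policy. Moreover, there is $y>0$ with $\Vh(y)>0$ such that, for every optimal policy, the peak process that equals $z_t$ before ruin and $\infty$ afterwards is optimal in \eqref{eq:dual}.
\end{proposition}

\begin{proof}
Write $U(c)=\E\int_0^\tau\ee^{-\delta t}u(c_t)\,\dd t$ and $\Pi(c)=\E\int_0^\tau\ee^{-\delta t}S_tc_t\,\dd t$. For an admissible policy, $\ee^{-\delta t}S_tX_t+\int_0^t\ee^{-\delta s}S_sc_s\,\dd s$ is a non-negative local martingale, so $\Pi(c)\le x$. If $Z$ is the associated peak process, then for every $y>0$,
\begin{equation}\label{eq:weak}
U(c)\le J(y,Z)+y\Pi(c)\le\Vh(y)+xy .
\end{equation}

To see that $\Vh$ is differentiable, keep the peak at $z$ until $Y$ leaves $(y-d,y+d)$, and then follow an optimizer for the endpoint reached. The exit time has mean $O(d^2)$, and each endpoint has probability $\frac12+O(d)$. Since $\Vh$ is locally Lipschitz, we obtain $\Vh(y+d)+\Vh(y-d)-2\Vh(y)\le O(d^2)$. Thus, the convex function $\Vh$ is $C^1$.

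Let $Z$ be a dual optimizer at $y$, and set $c^y_t=\hat c(Y_t,Z_t)$ for $t<\tau$ and $c^y_t=0$ afterwards. Inequality \eqref{eq:Y2}, with $Y_t/2$ in place of $y$, gives $0\le J(y,Z)\le C-\frac y2\Pi(c^y)$. Hence, $\Pi(c^y)$ and $U(c^y)$ are finite. We have $\Vh(y')\ge U(c^y)-y'\Pi(c^y)$ for all $y'>0$, with equality at $y'=y$. Therefore, $\Pi(c^y)=-\Vh'(y)$.

By Proposition \ref{prop:ruin}(b), $\Vh(y)=0$ for $y>K\beta(z)$. Also, $\liminf_{y\to0}\Vh(y)\ge u(\infty)/\delta$, as one sees by holding a large constant peak for a long fixed time. Suppose $\Vh'$ were bounded. Then $u(\infty)<\infty$ and $U(c^y)\to u(\infty)/\delta$ as $y\to0$. Thus, $c^y\to\infty$ in measure with respect to $\ee^{-\delta t}\dd t\otimes\Pb$, and Fatou's lemma gives $\Pi(c^y)\to\infty$, a contradiction. It follows that $-\Vh'(y)=x$ for some $y$. Because $\Vh\ge0$ and $\Vh'(y)<0$, we have $\Vh(y)>0$.

For this $y$, define
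\[
X_t=\ee^{\delta t}S_t^{-1}\,\E\Big[\int_t^\infty\ee^{-\delta s}S_sc_s^y\,\dd s\,\Big|\,\Fc_t\Big].
\]
By martingale representation, $X$ solves \eqref{eq:X} for some $\pi$. It first reaches $0$ at $\tau$, because $c^y\ge\phi(z)$ before $\tau$. By Proposition \ref{prop:raise}(a), $Z_{\tau-}<\infty$ on $\{\tau<\infty\}$, so $c^y$ has finite left limits. Its historical peak is at most $Z$, so it satisfies the drawdown constraint. This admissible policy attains the upper bound in \eqref{eq:weak}. Consequently, every optimal policy gives equality throughout \eqref{eq:weak}.
\end{proof}

We can now state the main result. Recall $H$ from \eqref{eq:H}.

\begin{theorem}\label{thm:main}
Under the assumptions of Section \ref{sec:setup}, fix $x,z>0$ and any optimal policy.
\begin{enumerate}
\item[(a)] Ruin has positive probability. If $\gamma\le0$, it has probability one.
\item[(b)] Let $\gamma>0$. Suppose that $\alpha$ is constant or that $\Lambda$ is bounded. There is a constant $C$, which may depend on the data and the policy but not on $\zeta$, such that
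\begin{equation}\label{eq:tail}
C^{-1}\ee^{-CH(\zeta)}\le\Pb(\bar z>\zeta)\le C\ee^{-H(\zeta)/C},\qquad\zeta\ge z .
\end{equation}
Moreover, $\{\tau=\infty\}=\{\bar z=\infty\}$ almost surely. Hence, ruin is certain if and only if $H(\infty)=\infty$.
\item[(c)] Suppose that $r=0$, $\kappa\delta<1$, $\alpha$ is constant, $\El(c)\to0$ as $c\to\infty$, and $H(\infty)=\infty$. Then, as $\zeta\to\infty$,
\begin{equation}\label{eq:sharp}
-\ln\Pb(\bar z>\zeta)\sim\gamma\Big(\frac{\kappa\delta}{1+\kappa\delta}\Big)^{\gamma}\int_z^\zeta\left(\frac{\El(c)}{\ln(1/\El(c))}\right)^{\gamma}\frac{\dd c}{c}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{app}.
\end{proof}

\begin{remark}
The function $\Lambda$ is bounded whenever $r>0$ or $\liminf_{c\to\infty}\El(c)>0$. The only case that (b) leaves open is that of $r=0$, non-constant $\alpha$, and unbounded $\Lambda$. No regular variation of $u'$ or monotonicity of $\El$ is needed in any part of the theorem. \qed
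\end{remark}

\section{Consequences for survival and for the company's lifetime}\label{sec:prop}

Throughout this section, the company follows an arbitrary optimal policy. We begin with the proportional constraint.

\begin{corollary}\label{cor:test}
Let $\alpha\in(0,1]$ be constant. Ruin is certain if and only if
\begin{equation}\label{eq:test}
\int_z^\infty\left(\frac{\El(c)}{\ln(1/\El(c))}\right)^{\gamma}\frac{\dd c}{c}=\infty\quad(r=0),\qquad
\int_z^\infty\El(c)^{\gamma}\,\frac{\dd c}{c}=\infty\quad(r>0).
\end{equation}
In particular, the following statements hold.
\begin{enumerate}
\item[(a)] If $0\le r\le\delta$ and $u$ is unbounded, then ruin is certain.
\item[(b)] If $r=\delta$, then ruin is certain if and only if $u$ is unbounded.
\item[(c)] If $u(c)=\ln(1+c)$, then ruin is certain if and only if $r\le\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
Recall that $\El$ is bounded away from $1$ on $[z,\infty)$. If $\gamma\le0$, the integrals diverge and Theorem \ref{thm:main}(a) applies. If $\gamma>0$, they are comparable to $H(\infty)$ by \eqref{eq:eps}. This proves the test.

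Next, $\int_z^\infty\El(c)\,\dd c/c=\ln\big(u(\infty)/u(z)\big)$. We have $\gamma\le1$ for $r\le\delta$, and $\gamma<1$ for $r=0$. In either case, the relevant power in \eqref{eq:test} is at least $\El/C$, which gives (a). Part (b) is the case $\gamma=1$. For (c), $\El(c)\sim1/\ln c$, so the integral converges when $\gamma>1$.
\end{proof}

\begin{remark}
The test involves neither $x$ nor $\alpha$. When $r>0$ and $x\ge\alpha z/r$, the company can afford never to be ruined, but by Theorem \ref{thm:main}(a) such a policy is never optimal. Also, charging a penalty $P>0$ at ruin, discounted at rate $\delta$, amounts to replacing $u$ by $u+\delta P$. This changes $\El$ by a bounded factor on $[z,\infty)$. Thus, no finite penalty affects whether ruin is certain. \qed
\end{remark}

\begin{remark}
Let $r=0$ and $\kappa\delta<1$, and let $\alpha$ be constant. Bounded utilities fall on both sides of the test.
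\begin{enumerate}
\item[(i)] For $u(c)=1-\ee^{-c}$, or $u(c)=1-(1+c)^{-d}$ with $d>0$, the company survives forever with positive probability.
\item[(ii)] For $u(c)=1-(\ln(\ee+c))^{-d}$ with $d>0$, we have $\El(c)\sim d(\ln c)^{-1-d}$. Ruin is certain exactly when $d\le\kappa\delta/(1-\kappa\delta)$.
\item[(iii)] The logarithm in \eqref{eq:test} cannot be omitted. If $u'(c)\sim c^{-1}(\ln c\cdot\ln\ln c)^{-1/\gamma}$, then $\int^\infty\El^\gamma\,\dd c/c=\infty$, but survival has positive probability. \qed
\end{enumerate}
\end{remark}

For logarithmic utility, Theorem \ref{thm:main}(c) also determines the tail of the lifetime.

\begin{corollary}\label{cor:log}
Let $r=0$, $k=\kappa\delta<1$, and $u(c)=\ln(1+c)$. For every constant $\alpha\in(0,1]$, as $t\to\infty$,
\[
-\ln\Pb(\tau>t)\sim\frac{1-k}{k}\Big(\frac{k}{1+k}\Big)^{1-k}\Big(\frac{1-k}{\kappa}\Big)^{k}\,\frac{t^{k}}{(\ln t)^{1-k}} .
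\]
\end{corollary}

\begin{proof}
Here $\gamma=1-k$, and \eqref{eq:sharp} gives
\begin{equation}\label{eq:logtail}
-\ln\Pb(\bar z>\zeta)\sim\frac\gamma k\Big(\frac k{1+k}\Big)^\gamma(\ln\zeta)^k(\ln\ln\zeta)^{-\gamma}.
\end{equation}
For $d\in(0,1)$, let $\zeta_\pm=\exp\big((1\pm d)\gamma t/\kappa\big)$. By Propositions \ref{prop:raise} and \ref{prop:dual},
\[
\Pb(\bar z>\zeta_+)-\Pb\big(m_t\le u'(\zeta_+)\big)\le\Pb(\tau>t)\le\Pb(\bar z>\zeta_-)+\Pb\big(Y_t>\alo(2\zeta_-)\big).
\]
Both $\ln u'(\zeta)$ and $\ln\alo(\zeta)$ are asymptotic to $-\ln\zeta$, and $\ln Y$ is a Brownian motion with drift $-\gamma/\kappa$. Thus, the two correction terms decay exponentially in $t$, and they are negligible by \eqref{eq:logtail}. Let $t\to\infty$ and then $d\to0$.
\end{proof}

\begin{remark}
The parameter $\alpha$ is absent from \eqref{eq:sharp} and Corollary \ref{cor:log} because two effects cancel. A weaker constraint raises the price at which the company gives up, which is about $b\,u(w)/(\alpha w)$. It raises by the same factor the price at which the company increases its dividend, which is about $u'(w)/\big(\alpha\ln(1/\El(w))\big)$. To leading order, the company spends all of its extra flexibility on earlier dividend increases. \qed
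\end{remark}

Finally, we return to the power utility of \citet{ABY}. No proportional constraint permits survival, and the next corollary shows how much weaker the constraint has to be.

\begin{corollary}
Let $r\ge0$, $\gamma>0$, and $u(c)=c^{1-p}/(1-p)$ with $\frac1{1+k}<p<1$. For any floor $\phi(w)=\alpha(w)w$ as in Section \ref{sec:setup}, ruin is certain if and only if
\[
\int_z^\infty\alpha(w)^{p\gamma}\,\frac{\dd w}{w}=\infty .
\]
For example, if $\alpha(w)\sim(\ln w)^{-d}$ with $d>0$, survival has positive probability exactly when $d>1/(p\gamma)$.
\end{corollary}

\begin{proof}
Here $\Lambda$ is bounded and $\eps=(1-p)\alpha^p$. Furthermore, $\dd\phi/\phi=\dd w/w+\dd\alpha/\alpha$, and $\int\alpha^{p\gamma-1}|\dd\alpha|\le1/(p\gamma)$. Apply Theorem \ref{thm:main}(b).
\end{proof}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app}

Let $y$ and $Z$ be given by Proposition \ref{prop:dual}, so that $\bar z=Z_{\tau-}$. By Proposition \ref{prop:ruin}(b), $Y\le K\beta(z)$ before ruin. The process $Y$ exceeds this level with positive probability, and it does so almost surely if $\gamma\le0$. This proves (a).

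From now on, let $\gamma>0$. Then $Y_t\to0$, and $Y^\gamma$ is a martingale. By Proposition \ref{prop:raise}(a), $\bar z<\infty$ on $\{\tau<\infty\}$. By Proposition \ref{prop:raise}(b), $\bar z=\infty$ on $\{\tau=\infty\}$. It remains to prove \eqref{eq:tail} and \eqref{eq:sharp}. Under the hypotheses of (c), $u(\alpha w)/u(w)\to1$, so that $\eps\sim\alpha\El$ and $1+\Lambda\sim\alpha\ln(1/\El)$. Thus, \eqref{eq:sharp} is equivalent to
\begin{equation}\label{eq:goal}
-\ln\Pb(\bar z>\zeta)\sim\gamma b^{-\gamma}H(\zeta).
\end{equation}
Below, constants do not depend on $\zeta$.

Fix $\eta\in(0,\frac12)$. If $\Lambda$ is bounded, put $\ahi=u'$. Otherwise, $r=0$ and $\alpha$ is constant, and we put
\[
\ahi(w)=\min\left\{u'(w),\ \max\left\{\frac{u'(w)}{1\vee\big((1-2\eta)\Lambda(w)-2\big)},\ C_0\beta(w)\El^*(w)\right\}\right\}.
\]
Let $N=\beta^{-\gamma}$, so that
\begin{equation}\label{eq:dN}
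\dd N=\gamma\beta^{-\gamma}\big(1-\El(\phi)\big)\frac{\dd\phi}{\phi}.
\end{equation}
For $a\in\{\alo,\ahi\}$, define the non-increasing function
\[
N_a(v)=N(z)+\int_z^\zeta\one_{\{v\le a(w)\}}\,\dd N(w).
\]
By Proposition \ref{prop:raise} and Fubini's theorem, almost surely the following is true for $\dd N$-almost every $w$ and all $t<\tau$: if $m_t\le\alo(w)$, then $w\le Z_t$; and if $w<Z_t$, then $m_t\le\ahi(w)$. Integrating in $w$ gives
\begin{equation}\label{eq:sandwich}
N_{\alo}(m_t)\le N(Z_t\wedge\zeta)\le N_{\ahi}(m_t),\qquad t<\tau .
\end{equation}
Let $v_0=\min\{y,\beta(z)\}$. Because $a\le u'$, for $0<v\le v_0$ we have
\begin{equation}\label{eq:Gamma}
v^\gamma N_a(v)\le\Gamma(v):=v^\gamma N\big(I(v\wedge u'(z))\big)\le1 .
\end{equation}
Indeed, $\Gamma(v)=(v/\beta(z))^\gamma$ for $v>u'(z)$, and $\Gamma(v)=\eps(I(v))^\gamma$ for $v\le u'(z)$. In particular, $\Gamma(0+)=0$ under the hypotheses of (c).

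We use a discrete form of the classical calculation of \citet{Lehoczky} and \citet{AY} for a diffusion stopped at a function of its running extremum. Fix $\lambda\in(1,b)$, and let $\omega=1-\lambda^{-\gamma}$ and $v_j=v_0\lambda^{-j}$ for $j\ge0$. Let $T_j$ be the first time that $Y$ hits $v_j$, and let $G_j$ be the maximum of $Y$ over $[T_j,T_{j+1}]$. The $G_j$ are independent of each other and of $\Fc_{T_0}$, and they have continuous distributions on $(v_j,\infty)$. For $B>v_j$ and $\xi=(v_j/B)^\gamma$, optional stopping gives $\Pb(G_j\le B)=(1-\xi)/(1-\xi+\omega\xi)$. Hence,
\begin{equation}\label{eq:step}
\exp\Big(-\frac{\omega\xi}{1-\xi}\Big)\le\Pb(G_j\le B)\le\exp(-\omega\xi).
\end{equation}
The upper bound also holds for $B\le v_j$, when the probability is zero. Finally, summing a geometric series shows that, for every $s>0$,
\begin{equation}\label{eq:geom}
\lambda^{-\gamma}(s\wedge v_0)^\gamma\le\omega\sum_{j\ge0}v_j^\gamma\,\one_{\{v_j\le s\}}\le s^\gamma .
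\end{equation}

\subsection{Bounding $\Pb(\bar z>\zeta)$ from above}

Suppose $\bar z>\zeta$. Then $\nu_\zeta<\tau$, so Proposition \ref{prop:raise}(a) gives $T_{j+1}<\tau$ for every $j$ with $v_{j+1}\ge u'(\zeta)$. For each such $j$, Proposition \ref{prop:ruin}(b) and \eqref{eq:sandwich} imply $G_j\le KN_{\alo}(v_j)^{-1/\gamma}$. By independence and \eqref{eq:step},
\[
-\ln\Pb(\bar z>\zeta)\ge K^{-\gamma}\omega\sum_{j:\,v_{j+1}\ge u'(\zeta)}v_j^\gamma N_{\alo}(v_j).
\]
The remaining indices would contribute at most $Cu'(\zeta)^\gamma N(\zeta)=C\eps(\zeta)^\gamma\le C$. Also, $\alo(w)\le v_0$ for all large $w$. Therefore, \eqref{eq:geom} yields
\begin{equation}\label{eq:up}
-\ln\Pb(\bar z>\zeta)\ge(\lambda K)^{-\gamma}\int_z^\zeta\alo^{\,\gamma}\,\dd N-C .
\end{equation}
By \eqref{eq:dN}, the integral is at least $H(\zeta)/C$. This proves the upper bound in \eqref{eq:tail}.

Under the hypotheses of (c), take $K'>b$ and $w_1$ as in Proposition \ref{prop:ruin}(c). We may replace $K$ by $K'$ for all $j$ with $v_j\le\alo(w_1)$. By \eqref{eq:Gamma}, discarding the finitely many other indices changes only the additive constant in \eqref{eq:up}. Because $\Lambda\to\infty$ and $\El\to0$, the integral in \eqref{eq:up} is asymptotic to $\gamma(1+2\eta)^{-\gamma}H(\zeta)$. Letting $\zeta\to\infty$, and then $\eta\downarrow0$, $\lambda\downarrow1$, and $K'\downarrow b$, we obtain
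\begin{equation}\label{eq:liminf}
\liminf_{\zeta\to\infty}\frac{-\ln\Pb(\bar z>\zeta)}{H(\zeta)}\ge\gamma b^{-\gamma}.
\end{equation}

\subsection{Bounding $\Pb(\bar z>\zeta)$ from below}

First, $\Pb(T_0<\tau)>0$. Otherwise, $Y_t>\beta(z)$ for all $t<\tau$, so that $f(Y_t,Z_t)\le0$ for all $t$, which contradicts $\Vh(y)>0$.

Let $B_j=bN_{\ahi}(v_{j+1})^{-1/\gamma}$, and consider the event
\[
A=\{T_0<\tau\}\cap\bigcap_{j\ge0}\{G_j<B_j\}.
\]
We claim that $\bar z>\zeta$ on $A$. If $\bar z\le\zeta$, then $\tau$ is finite, so $\tau\in(T_j,T_{j+1}]$ for some $j$. By \eqref{eq:sandwich}, $N(\bar z)\le N_{\ahi}(v_{j+1})$. Proposition \ref{prop:ruin}(a) then gives $Y_\tau\ge B_j$, which is impossible on $A$.

By \eqref{eq:Gamma},
\[
\xi_j:=(v_j/B_j)^\gamma=(\lambda/b)^\gamma\,v_{j+1}^\gamma N_{\ahi}(v_{j+1})\le(\lambda/b)^\gamma\,\Gamma(v_{j+1})\le(\lambda/b)^\gamma<1 .
\]
Independence, \eqref{eq:step}, and \eqref{eq:geom} now give
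\begin{equation}\label{eq:low}
-\ln\Pb(\bar z>\zeta)\le C+\sum_{j\ge0}\frac{\omega\xi_j}{1-\xi_j},\qquad
\sum_{j\ge0}\omega\xi_j\le\Big(\frac\lambda b\Big)^\gamma\Big(1+\int_z^\zeta\ahi^{\,\gamma}\,\dd N\Big).
\end{equation}
If $\Lambda$ is bounded, the last integral is at most $CH(\zeta)$ by \eqref{eq:dN}. Otherwise,
\begin{equation}\label{eq:split}
\int_z^\zeta\ahi^{\,\gamma}\,\dd N\le\gamma\int_z^\zeta\left(\frac{\eps(w)}{1\vee\big((1-2\eta)\Lambda(w)-2\big)}\right)^\gamma\frac{\dd w}{w}+C\int_z^\zeta\El^*(w)^\gamma\,\frac{\dd w}{w}.
\end{equation}
The first term is at most $CH(\zeta)$. For the second, concavity gives $\El(s)\ge\El(c)/2$ for $s\in[c/2,c]$. Hence,
\[
\El^*(w)^\gamma\le C\int_{\alpha w/2}^\infty\El(s)^{(1+\eta')\gamma}\Big(\frac ws\Big)^{p\gamma/2}\frac{\dd s}{s},
\]
and Fubini's theorem yields
\begin{equation}\label{eq:max}
\begin{split}
\int_z^\zeta\El^*(w)^\gamma\,\frac{\dd w}{w}
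&\le C\int_{\alpha z/2}^\infty\El(s)^{(1+\eta')\gamma}\min\Big\{1,\Big(\frac\zeta s\Big)^{p\gamma/2}\Big\}\frac{\dd s}{s}\\
&\le C+C\int_z^\zeta\El(s)^{(1+\eta')\gamma}\,\frac{\dd s}{s}.
\end{split}
\end{equation}
By \eqref{eq:eps}, the ratio of $\El^{1+\eta'}$ to $\eps/(1+\Lambda)$ is at most $\El^{\eta'}(1+\Lambda)/\alpha$, which is bounded. Thus, \eqref{eq:max} is at most $C+CH(\zeta)$. Together with \eqref{eq:low}, this proves the lower bound in \eqref{eq:tail} and completes the proof of (b).

Under the hypotheses of (c), the same ratio tends to zero, so \eqref{eq:max} is $o(H(\zeta))$. The first term on the right side of \eqref{eq:split} is asymptotic to $\gamma(1-2\eta)^{-\gamma}H(\zeta)$. Moreover, $\xi_j\to0$ as $j\to\infty$, uniformly in $\zeta$, because $\Gamma(0+)=0$. It follows from \eqref{eq:low} that
\[
\limsup_{\zeta\to\infty}\frac{-\ln\Pb(\bar z>\zeta)}{H(\zeta)}\le\gamma\Big(\frac{\lambda}{b(1-2\eta)}\Big)^\gamma .
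\]
Letting $\eta\downarrow0$ and $\lambda\downarrow1$, and using \eqref{eq:liminf}, we obtain \eqref{eq:goal}. \qed

\end{document}
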